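\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\x}{\bm{x}}
\newcommand{\xaug}{\tilde{\bm{x}}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uin}{\bm{u}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\seed}{\bm{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aug}{\tilde{\mathbb{X}}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\title{A short convergence proof for data selection\\
in multi-task learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

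\begin{document}
\maketitle

\begin{abstract}
Choosing few measurements that allow several learning-based controllers to
meet their constraints is a chance-constrained design problem. Capone,
Lederer, Umlauft and Hirche solve it by simulating a Gaussian process model,
and give an almost sure guarantee for the result. However, their argument
passes through five lemmas, real analyticity, and two theorems on sample
average approximation. We prove their theorem in a few lines by applying the
law of large numbers to a single feasible design. The proof needs no
analyticity, compactness or uniform convergence, and the tolerance in the
theorem can be set to zero. The theorem bounds the error from one side. We
show by examples that two-sided convergence is false under the original
assumptions, and give a self-contained proof of it under explicit additional
ones.
\end{abstract}

\section{Introduction}

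A learning-based controller is only as good as its training data, and
measurements are expensive. If one system has to perform several tasks, it
is therefore natural to look for the smallest data set that serves all of
them. Capone, Lederer, Umlauft and Hirche \cite{capone2020data} propose to
enlarge the data set one point at a time, to optimize its locations against
$M$ simulations, and to stop once the simulated success rate is high enough.
Their main theorem states that, with probability one, the true success
probability of the output eventually exceeds the optimal value by at most
any given $\varepsilon>0$.

This method is a sample average approximation. The consistency of such
approximations is usually derived from the convergence of the whole sampled
objective \cite{shapiro2009lectures}. This has been done for chance
constraints \cite{pagnoncelli2009sample}, for Bayesian optimization
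\cite{balandat2020botorch}, and for Gaussian process dynamics with smooth
costs \cite{capone2020anticipating}. The argument in \cite{capone2020data},
which is the only earlier one for this theorem that we know of, is of the
same kind. Three lemmas on null sets prepare a uniform law of large numbers,
and two more apply that law and a consistency theorem, both quoted from
\cite{shapiro2009lectures}. However, uniform convergence is more than the
theorem requires, and it can fail under the theorem's assumptions.

Our main contribution is a proof that follows just one design. A strictly
feasible design of minimal size eventually passes the stopping test, and no
design of that size or smaller can beat the optimum. The idea of testing a
single feasible point is not new: Luedtke and Ahmed \cite{luedtke2008sample}
use it to bound the value of chance-constrained programs. We observe that,
together with minimality, it yields the whole of
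\cite[Theorem~1]{capone2020data}.

The proof in \cite{capone2020data} and the text around it also assert that
the size and the value of the output converge to the optimal ones. This
stronger assertion is false without further hypotheses, and we prove a
corrected version. That part uses the classical covering argument going back
to Wald \cite{wald1949note}, together with a compactification that admits
coinciding measurement locations.

Sec.~\ref{sec:problem} states the problem and Sec.~\ref{sec:model} describes
the simulation. The algorithm and the proofs are in Sec.~\ref{sec:opt}.
Sec.~\ref{sec:examples} gives the counterexamples, and
Sec.~\ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

As in \cite{capone2020data}, the system is\footnote{Vectors and matrices are
bold, and inequalities between vectors are meant entry by entry. The open
ball of radius $r$ about $p$ is $B_r(p)$, and $\bm{1}_A$ is the indicator of
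$A$. All given maps are Borel measurable. A kernel is strictly positive
definite if its Gram matrix at any distinct points is positive definite.}
\begin{equation}
\label{eq:system}
\x_{t+1}=\f(\xaug_t)+\g(\xaug_t)+\bm{w}_t ,
\end{equation}
where $\xaug_t=(\x_t,\uin_t)\in\Aug:=\R^{d_x}\times\mathbb{U}$ collects the
state and the input, and $\mathbb{U}\subseteq\R^{d_u}$. The function $\f$ is
known and $\g$ is not. The noise vectors are independent with law
$\mathcal{N}(\bm{0},\Q\Q^{\mathrm T})$, where $\Q$ is invertible.

A \emph{design} of size $N\geq0$ is a tuple
$\X=(\z_1,\dots,\z_N)\in\Aug^N$. Measuring at these locations gives the data
$\D=((\z_n,\y_n))_{n\leq N}$, where $\y_n$ is the right-hand side of
\eqref{eq:system} at $\z_n$ with fresh noise. There are $L$ tasks. In task
$j$, the system starts at $\x_0^j$ and is driven by the control law
$\uin^j(\x,\D,t)$. The trajectories should satisfy
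\begin{equation}
\label{eq:constraints}
\h_t^j(\xaug_t^j)\leq\bm{0},\qquad 1\leq t\leq H,\quad 1\leq j\leq L .
\end{equation}
The initial states may be fixed or random. The tuple of initial states, the
function $\g$ and the noise are independent.

Let $C_N(\X)$ be the probability of \eqref{eq:constraints} when $\g$ follows
the prior of Sec.~\ref{sec:model}. Designs are chosen from nonempty search
sets $\K_N\subseteq\Aug^N$. Given $0<\delta<1$, put
\begin{equation}
\label{eq:optimum}
\begin{gathered}
C_N^*:=\sup_{\X\in\K_N}C_N(\X),\\
N^*:=\min\{N: C_N^*>1-\delta\},\qquad C^*:=C^*_{N^*}.
\end{gathered}
\end{equation}
Thus $N^*$ is the smallest feasible size, and $C^*$ is the exact optimal
value at that size. The following is \cite[Assumption~3]{capone2020data}.

\begin{assumption}
\label{ass:feasible}
$N^*$ is finite.
\end{assumption}

\begin{remark}
In \cite{capone2020data}, the problem is posed on $\Aug^N$ and analyzed on
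$(\Aug^*)^N$, where the compact set $\Aug^*$ contains the locations of an
optimal design. Both choices of $\K_N$ are allowed here, and they give the
same $N^*$. The symbol $C^*$ is used there for the exact optimal value
without a displayed definition, which \eqref{eq:optimum} supplies.
\end{remark}

\section{Probabilistic Model}
\label{sec:model}

The prior is a Gaussian process (GP). It is that of
\cite[Assumption~5]{capone2020data}, except that the kernel need not be
analytic.

\begin{assumption}
\label{ass:gp}
The entries of $\g$ are independent zero-mean GPs with a continuous
covariance kernel $k$ on $\R^{d_x+d_u}$.
\end{assumption}

One simulation visits the points $\z_n$, $1\leq n\leq N+L(H+1)$. The design
comes first, followed by $\xaug_0^j,\dots,\xaug_H^j$ for $j=1,\dots,L$.
Starting from $k_0=k$, it computes
\begin{align}
\sigma_n&=\sqrt{k_{n-1}(\z_n,\z_n)},\quad
 e_n=k_{n-1}(\cdot,\z_n)/\sigma_n, \label{eq:basis}\\
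k_n(\z,\z')&=k(\z,\z')-\sum_{i\leq n}e_i(\z)e_i(\z'), \label{eq:kernel}\\
\y_n&=\f(\z_n)+\sum_{i\leq n}e_i(\z_n)\bm{\zeta}_i+\Q\bm{\omega}_n ,
 \label{eq:output}
\end{align}
with $e_n:=0$ if $\sigma_n=0$. Here $\bm{\zeta}_n$ and $\bm{\omega}_n$ are
independent standard normal vectors in $\R^{d_x}$. The first $N$ pairs
$(\z_n,\y_n)$ form $\D$. If $\z_n=\xaug_t^j$, then its state $\x_t^j$ is the
initial state for $t=0$ and $\y_{n-1}$ for $t\geq1$, and its input is
$\uin^j(\x_t^j,\D,t)$.

These formulas are Gaussian conditioning \cite{rasmussen2006gaussian},
carried out one point at a time. The kernel $k_n$ is the posterior
covariance. It is positive semidefinite because it is a Schur complement of
$k_{n-1}$. In \eqref{eq:output}, the terms with $i<n$ add up to the
posterior mean, and the term with $i=n$ is $\sigma_n\bm{\zeta}_n$. Hence,
this is the sampler of \cite{capone2020data}, written in the Newton basis
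$(e_n)$ of \cite{muller2009newton}.

We collect all $\bm{\zeta}_n$, $\bm{\omega}_n$ and initial states in a
\emph{seed} $\seed\in\R^q$, whose law does not depend on the locations in
$\X$. Let $F_N(\X,\seed)$ be $1$ if the simulation satisfies
\eqref{eq:constraints}, and $0$ otherwise. Then
\begin{equation}
\label{eq:mean}
C_N(\X)=\E\,F_N(\X,\seed).
\end{equation}

\section{Two Stage Optimization}
\label{sec:opt}

For each $N$ and $M$, let $\seed^1,\dots,\seed^M$ be independent seeds,
thought of as drawn in advance, and set
\begin{equation*}
C_N^M(\X):=\frac1M\sum_{m=1}^M F_N(\X,\seed^m).
\end{equation*}
Algorithm~\ref{alg:dsml} is the method of \cite{capone2020data}. Its maxima
are attained because $C_N^M$ takes finitely many values, and any maximizer
may be chosen. If the empty design is to be excluded, start both the loop
and the minimum in \eqref{eq:optimum} at $N=1$.

\begin{algorithm}
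\caption{Data selection (DS-ML) \cite{capone2020data}}
\label{alg:dsml}
\begin{algorithmic}[1]
\FOR{$N=0,1,2,\dots$}
\STATE Choose a maximizer $\X$ of $C_N^M$ over $\K_N$
\IF{$C_N^M(\X)>1-\delta$}
\RETURN $N_M:=N$ and $\X^M:=\X$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\label{sec:main}

We use one limit theorem, the law of large numbers for coin tosses. If $p_M$
is the mean of $M$ independent Bernoulli variables with parameter $p$, then
\begin{equation}
\label{eq:lln}
p_M\to p\quad\text{with probability }1.
\end{equation}
This holds whether samples are reused or redrawn as $M$ grows. Indeed,
Hoeffding's bound $\Prob(|p_M-p|\geq s)\leq2\exp(-2Ms^2)$
\cite{hoeffding1963probability} is summable in $M$ for every $s>0$, so the
Borel--Cantelli lemma applies.

\begin{lemma}
\label{lem:stop}
Under Assumptions~\ref{ass:feasible} and~\ref{ass:gp}, with probability $1$,
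Algorithm~\ref{alg:dsml} stops with $N_M\leq N^*$ for all large $M$.
\end{lemma}

\begin{proof}
Fix one design $\X^\circ\in\K_{N^*}$ with $C_{N^*}(\X^\circ)>1-\delta$. By
\eqref{eq:mean} and \eqref{eq:lln}, almost surely
$C^M_{N^*}(\X^\circ)>1-\delta$ for all large $M$. The maximum of $C^M_{N^*}$
is at least as large, so the loop does not go beyond $N^*$.
\end{proof}

The main theorem of \cite{capone2020data} follows, with a threshold for $M$
that does not depend on $\varepsilon$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:feasible} and~\ref{ass:gp}, there is almost surely
an $M_0$ such that
\begin{equation*}
C_{N_M}(\X^M)-C^*\leq\varepsilon
\quad\text{for all }M\geq M_0\text{ and all }\varepsilon\geq0 .
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stop}, $N_M\leq N^*$ for all large $M$. If $N_M=N^*$, then
$C_{N_M}(\X^M)\leq C^*$ by the definition of $C^*$. If $N_M<N^*$, then
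$C_{N_M}(\X^M)\leq1-\delta<C^*$ by the minimality of $N^*$.
\end{proof}

This proves \cite[Theorem~1]{capone2020data} in full, without
Assumptions~1, 2, 4 and~6 of that paper.

\subsection{Two-Sided Convergence}
\label{sec:twosided}

Like the original statement, Theorem~\ref{thm:main} gives no lower bound on
$C_{N_M}(\X^M)$. Sec.~\ref{sec:examples} shows that the assumptions of
\cite{capone2020data} do not imply a matching one. We obtain it from three
further assumptions.

\begin{assumption}
\label{ass:regular}
For all $N\leq N^*$ and all $j,t$:
\begin{enumerate}
\item[i)] $\K_N$ is compact.
\item[ii)] $\f$ and $\h_t^j$ are continuous, and $\uin^j(\x,\D,t)$ is jointly
continuous in $\x$, $\X\in\K_N$ and $\y_1,\dots,\y_N$.
\item[iii)] For each $\X\in\K_N$, the entries of
$\h_t^j(\x,\uin^j(\x,\D,t))$ are nonzero for Lebesgue almost all
$(\x,\y_1,\dots,\y_N)$.
\end{enumerate}
\end{assumption}

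Item i) is assumed in \cite{capone2020data}, while ii) and iii) are used
tacitly in Lemmas~4 and~3 there. A nonzero real analytic function on
$\R^{d_x}$ vanishes only on a null set \cite{mityagin2020zero}. Hence, in
the analytic setting of \cite{capone2020data}, iii) holds unless a
closed-loop constraint vanishes identically in $\x$. In particular, it holds
for nonconstant analytic constraints on the state alone.

\begin{assumption}
\label{ass:gram}
At least one of the following holds.
\begin{enumerate}
\item[a)] For each $N\leq N^*$ and $\X\in\K_N$, all $\sigma_n$ are almost
surely positive.
\item[b)] The kernel $k$ is strictly positive definite, and the initial
states are independent and have densities.
\end{enumerate}
\end{assumption}

Case a) says that the Gram matrices of the visited points are invertible, as
the formulas of \cite{capone2020data} presuppose. However, it excludes
repeated locations, which occur in $(\Aug^*)^N$ for $N\geq2$. Case b) admits
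them, and covers the squared exponential kernel.

\begin{assumption}
\label{ass:tie}
$C_N^*\neq1-\delta$ for all $N<N^*$.
\end{assumption}

This rules out at most countably many values of $\delta$.

When two locations merge, the limit of $e_n$ can depend on the direction of
approach, so the simulation need not be continuous in $\X$. The next lemma
avoids this difficulty by treating $e_1,\dots,e_N$ as free parameters.

\begin{lemma}
\label{lem:local}
Let Assumptions~\ref{ass:feasible}--\ref{ass:gram} hold and let $N\leq N^*$.
There are a compact metric space $\Theta$ and a map
$F:\Theta\times\R^q\to\{0,1\}$, Borel in $\seed$, with two properties. Each
$F_N(\X,\cdot)$, $\X\in\K_N$, equals some $F(\theta,\cdot)$. For each
$\theta$, almost surely $F$ is constant near $(\theta,\seed)$.
\end{lemma}

\begin{proof}
In case a), take $\Theta=\K_N$ and $F=F_N$. In case b), let $\Theta$ consist
of all $(\X,e_1,\dots,e_N)$, where $\X\in\K_N$ and the $e_i$ are any real
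functions on $\R^{d_x+d_u}$ for which $k_N$ in \eqref{eq:kernel} is positive
semidefinite. This condition is preserved under pointwise limits, and it
implies $e_i(\z)^2\leq k(\z,\z)$ and
\begin{equation*}
(e_i(\z)-e_i(\z'))^2\leq k(\z,\z)-2k(\z,\z')+k(\z',\z').
\end{equation*}
By the Arzel\`a--Ascoli theorem, $\Theta$ is compact and metrizable under
locally uniform convergence of the $e_i$. In this topology, $e_i(\z)$ is
jointly continuous in $(\theta,\z)$. Define $F$ by running the simulation
with the prescribed $e_1,\dots,e_N$, so that \eqref{eq:basis} is used only
for $n>N$. Prescribing the functions that \eqref{eq:basis} assigns to $\X$
gives back $F_N(\X,\cdot)$.

In both cases, the constraint values are computed from $(\theta,\seed)$ by
finitely many continuous operations and divisions by the $\sigma_n$. Thus
$F$ is constant near every pair at which no divisor and no entry of a
constraint is zero. We fix $\theta$ and show that such zeros have
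probability $0$.

Let $\z_n=\xaug_t^j$, and condition on $\D$ and on $\z_i,\bm{\zeta}_i$ for
$i<n$. This fixes $k_{n-1}$. If $t\geq1$, then $\x_t^j=\y_{n-1}$ has a
conditional density, because of the independent summand
$\Q\bm{\omega}_{n-1}$. The noise also gives $(\y_1,\dots,\y_N)$ a density.
Hence $(\x_t^j,\y_1,\dots,\y_N)$ has a density, and
Assumption~\ref{ass:regular}~iii) settles the constraints.

In case a), the divisors are nonzero by assumption. In case b), $\x_t^j$ has
a conditional density for $t=0$ as well, so it suffices to show that
$k_{n-1}(\z,\z)=0$ for only finitely many $\z$. Suppose this held at $n$
distinct points. Being positive semidefinite, $k_{n-1}$ would vanish on all
pairs of them. By \eqref{eq:kernel}, the $n\times n$ Gram matrix of $k$ at
these points would have rank at most $n-1$, contradicting strict positive
definiteness.
\end{proof}

Uniform convergence now follows by the standard covering argument; compare
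\cite{wald1949note} and \cite[Theorem~7.48]{shapiro2009lectures}.

\begin{lemma}
\label{lem:uniform}
Under Assumptions~\ref{ass:feasible}--\ref{ass:gram}, with probability $1$,
\begin{equation*}
\Delta_M:=\max_{N\leq N^*}\,\sup_{\X\in\K_N}|C_N^M(\X)-C_N(\X)|\to0 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $N\leq N^*$ and $\eta>0$. Let $A_{\theta,r}$ be the open set of seeds
$\seed$ for which $F$ is not constant on $B_r(\theta)\times B_r(\seed)$. By
Lemma~\ref{lem:local}, it decreases to a set of probability $0$ as
$r\downarrow0$. Choose $r(\theta)$ with
$\Prob(A_{\theta,r(\theta)})\leq\eta$, and cover $\Theta$ by finitely many of
the balls $B_{r(\theta)}(\theta)$. Call their centers $\theta_i$ and the
corresponding sets $A_i$.

For $\theta$ in the $i$-th ball, we have
$|F(\theta,\cdot)-F(\theta_i,\cdot)|\leq\bm{1}_{A_i}$. Writing $\E_M$ for the
average over the $M$ seeds, we get
\begin{multline*}
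|(\E_M-\E)F(\theta,\cdot)|\\
\leq|(\E_M-\E)F(\theta_i,\cdot)|+\E_M\bm{1}_{A_i}+\Prob(A_i).
\end{multline*}
By \eqref{eq:lln}, each of these finitely many right-hand sides tends almost
surely to $2\Prob(A_i)\leq2\eta$. Taking $\eta=1,\frac12,\frac13,\dots$
proves the claim.
\end{proof}

\begin{theorem}
\label{thm:twosided}
Under Assumptions~\ref{ass:feasible}--\ref{ass:tie}, with probability $1$,
$N_M=N^*$ for all large $M$, and
\begin{equation*}
C_{N_M}(\X^M)\to C^*,\qquad C^M_{N_M}(\X^M)\to C^* .
\end{equation*}
\end{theorem}

\begin{proof}
For $N<N^*$, Assumption~\ref{ass:tie} gives $C_N^*<1-\delta$. By
Lemma~\ref{lem:uniform}, $\max C_N^M\leq C_N^*+\Delta_M<1-\delta$ for all
large $M$. Together with Lemma~\ref{lem:stop}, this yields $N_M=N^*$. The
suprema of $C^M_{N^*}$ and $C_{N^*}$ differ by at most $\Delta_M$. Hence
$|C^M_{N^*}(\X^M)-C^*|\leq\Delta_M$, and so
$|C_{N^*}(\X^M)-C^*|\leq2\Delta_M$.
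\end{proof}

Since $C^*>1-\delta$, the output is then eventually a feasible design of the
smallest possible size.

\section{Analytical Illustration}
\label{sec:examples}

Two examples show why Theorem~\ref{thm:twosided} needs hypotheses beyond
those of \cite{capone2020data}. In both, $d_x=d_u=L=H=1$, $\mathbb{U}=\R$,
$f=0$, $Q=1$, $x_0\sim\mathcal{N}(0,1)$, $k(\z,\z')=\exp(-\|\z-\z'\|^2)$ and
$\K_N=([0,1]^2)^N$. The control law is constant in the state, the constraint
is linear and nonconstant, and any two distinct locations form an optimal
design. Thus all six assumptions of \cite{capone2020data} hold, as does our
Assumption~\ref{ass:gram}~b).

\begin{example}[A tie]
Let $h(x,u)=x-u$ and $\delta=1/2$, and apply $u=N-1$ when there are $N$ data
points. Since $x_1\sim\mathcal{N}(0,2)$, we have
$C_N\equiv\Phi((N-1)/\sqrt2)$, where $\Phi$ is the standard normal
distribution function. Hence $C_1\equiv1/2$ and $N^*=2$.

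Fix a design $\X$ of size one. For odd $M$, symmetry gives
$\Prob(C_1^M(\X)>1/2)=1/2$. By Fatou's lemma, this event occurs for
infinitely many $M$ with probability at least $1/2$. Each time it occurs,
$N_M\leq1$ and $C_{N_M}(\X^M)\leq1/2<C^*$. Of our assumptions, only
Assumption~\ref{ass:tie} fails.
\end{example}

\begin{example}[Overfitting]
\label{ex:overfit}
Let $h(x,u)=u$ and $\delta=0.05$. Apply $u=1$ if $N=0$, and $u=-1$ if
$N\geq2$. Given a single measurement $y$ at the location $(a,b)$, apply
\begin{equation*}
u=\tfrac12-\cos(y/a)\ \text{ if }a>0,\qquad u=1\ \text{ otherwise}.
\end{equation*}
By \eqref{eq:output}, $y=\zeta_1+\omega_1\sim\mathcal{N}(0,2)$ at every
location. For $0<a\leq1$, we have
$\E\cos(y/a)=\exp(-1/a^2)\leq\exp(-1)$. Markov's inequality for
$1+\cos(y/a)$ then gives
\begin{equation*}
C_1^*\leq\tfrac23\bigl(1+\exp(-1)\bigr)<0.92 .
\end{equation*}
Hence $N^*=2$ and $C^*=1$.

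Now take any samples $y^1,\dots,y^M$, and cut the torus
$(\R/2\pi\mathbb{Z})^M$ into $6^M$ boxes of side $\pi/3$. Two of the first
$6^M+1$ multiples of $(y^1,\dots,y^M)$ lie in the same box. Their difference
gives an integer $\ell\geq1$ with $\cos(\ell y^m)\geq1/2$ for all $m$, so
$C_1^M=1$ at $a=1/\ell$. For every $M$ and every sample, the algorithm
therefore returns an infeasible design of size one, with success probability
below $0.92$. In particular, the uniform convergence claimed in
\cite[Lemma~4]{capone2020data} does not hold here. Of our assumptions, only
Assumption~\ref{ass:regular}~ii) fails.
\end{example}

\begin{remark}
The other two items of Assumption~\ref{ass:regular} cannot be dropped either.
If $a=0$ is removed from $\K_1$ in Example~\ref{ex:overfit}, then only i)
fails, and the outcome is unchanged. If instead the control law for $N=1$ is
multiplied by $a$, then only iii) fails. In that case $N^*=1$, and $C^*=1$
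is attained at $a=0$. However, $a=1/\ell$ still maximizes $C_1^M$, so the
algorithm may return it for every $M$.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The main theorem of \cite{capone2020data} follows from the law of large
numbers at one feasible design and the minimality of $N^*$. Convergence to
the optimal size and value is a stronger property. It can fail under the
original assumptions, and it holds under those of
Theorem~\ref{thm:twosided}. We have not determined how far
Assumption~\ref{ass:gram} can be weakened, or how many simulations guarantee
a prescribed two-sided accuracy.

\end{document}
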